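\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,longtable}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{Multiloop Margins for Linear Systems with Operational Constraints:\\
A Classification of the Frequency-Independent,\\ Delay-Invariant Stability Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
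\maketitle

\begin{abstract}
This paper determines which multiloop margin tests certify a linear time-invariant system whose $m$ outputs are kept in a box by the closed-form min-norm control barrier function augmentation.
A margin test is an open connected set of matrices that contains the identity, does not depend on frequency, and is unchanged by relative delays between the channels.
A design passes the test if its sensitivity at the limiter breakpoint stays in the set.
Such a test guarantees global exponential stability for designs of every order if and only if one constant complex diagonal multiplier gives every matrix in the set a positive definite Hermitian part.
Otherwise, some design passes and has a periodic solution, although all of its $2^m$ frozen modes are stable with nearly ideal input margins.
Constant diagonal scalings, known to be necessary against time-varying uncertainty, are therefore already forced on such tests by a fixed memoryless saturation.
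For $m\ge2$, no finite simultaneous complex gain margin at the limiters excludes oscillations, and a row-sum bound on the limiter loop gain does so exactly up to $2/(1+\sqrt m)$.
Finally, a limiter with sufficiently slow release restores global exponential stability whenever all frozen real limiter gains in $[0,1]$ are stable.
\end{abstract}

\section*{Nomenclature}
\begin{longtable}{@{}l @{\quad=\quad} l@{}}
$x,\ u,\ y_{\lim}$ & State, control input, and limited output, with $u,y_{\lim}\in\mathbb R^m$\\
$K,\ \pi$ & Baseline feedback gain and control augmentation\\
$H_x,\ H_\pi,\ \alpha_\pi$ & Matrices of the modified constraints\\
$v$ & Limiter input, $v=Fx$ with $F=H_x-H_\pi K$\\
$\sat,\ \dz$ & Component-wise saturation and deadzone, $\dz(v)=v-\sat(v)$\\
$\delta,\ A_\delta$ & Diagonal activation matrix and frozen closed-loop matrix\\
$L_u(s;\delta),\ S_\delta(s)$ & Frozen loop gain and sensitivity at the input breakpoint\\
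$G(s),\ W(s)$ & Loop gain and sensitivity at the limiter breakpoint\\
$\Omega,\ \Lambda$ & Margin test and constant diagonal multiplier\\
$\He X,\ \jj$ & Hermitian part $(X+X^*)/2$ and imaginary unit\\
$\T,\ \hat V$ & Circle $\mathbb R/2\pi\Z$ and Fourier coefficients (normalized as means) of a periodic $V$
\end{longtable}

\section{Introduction}
Stability margins are the usual evidence that a flight controller is fit for operation.
They are properties of linear loops, and a controller that enforces operational constraints is not linear.
Menner and Lavretsky~\cite{ML} address this difficulty with a control barrier function (CBF) augmentation that is explicit and piecewise linear.
Each of its $2^m$ patterns of active constraints defines a linear loop, and margins can be computed for every one of them.
The system in operation, however, switches among these loops.
The question for certification is which margins, and how much of them, guarantee its stability.
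This paper answers that question for all tests of the limiter loop that are independent of frequency and of relative channel delays.

\subsection{Related Work}
For CBF filters on linear plants, sufficient stability conditions are given in~\cite{Mestres,Multi,Lawan}, and margins of the active mode of one constraint are studied in~\cite{Margins}.
Kiss et al.~\cite{Kiss} settle the planar case with one constraint, and compute a three-state limit cycle for which both modes are stable.
Such examples descend from the counterexamples to the Kalman conjecture~\cite{Fitts,BL}.
They show that frozen stability is insufficient, but not whether a larger margin would suffice.

The classical sufficient conditions are the multiloop circle criterion~\cite{SA}, the off-axis circle criterion~\cite{CN}, related conditions for the absence of limit cycles~\cite{Cook}, and Zames--Falb multipliers~\cite{ZF,MR}.
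The sufficiency half of Theorem~\ref{thm1} is a multichannel off-axis criterion and is classical in substance.
The closest necessity results are due to Megretski~\cite{Meg} and Shamma~\cite{Shamma}.
They fix the plant and show that constant diagonal scalings are necessary when the feedback blocks range over norm-bounded nonlinear or time-varying operators with memory.
For memoryless nonlinearities in discrete time, Kharitenko and Scherer~\cite{KS} obtain exactness of Zames--Falb multipliers after a lifting to vector-valued nonlinearities, and exactness fails without the lifting~\cite{Khar}.
Seiler and Carrasco~\cite{SC} construct periodic solutions by fitting the nonlinearity to the plant.
In the present paper, the nonlinearity is the saturation given by the operational limits, and the design ranges over everything that the test accepts.

\subsection{Contribution}
The main result states that a test of the above kind is valid if and only if it admits a constant diagonal multiplier.
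The necessity proof constructs a finite-dimensional design with an exact periodic solution.
Its difficulty lies in having several channels.
Each saturation acts on one scalar signal, yet the spectra of all $m$ signals must have prescribed amplitude ratios at every harmonic that is used.
The construction meets this requirement by tiling the frequencies once per channel over a common coloring.

Two consequences concern standard practice.
For $m\ge2$, no test of this kind that is invariant under rescaling of the channels is valid, which includes every structured singular value bound.
For row dominance, the valid range is found exactly.
A complementary result shows that a slowly releasing limiter needs only stability at all frozen gains in $[0,1]$.

\section{Problem Formulation}
Consider the system and operational constraints
\begin{equation}
\dot x=Ax+Bu,\qquad y_{\lim}=C_{\lim}x,\qquad y_{\lim}^{\min}\le y_{\lim}\le y_{\lim}^{\max},
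\label{plant}
\end{equation}
with $u=-Kx+\pi$.
Let output $i$ have relative degree $r_i$, and let $\phi_i$ be a monic polynomial of degree $r_i$ with negative real roots.
As in~\cite{ML}, the $i$th rows of $H_x$ and $H_\pi$ are $C_{\lim,i}\phi_i(A)$ and $C_{\lim,i}A^{r_i-1}B$, and $\alpha_\pi=\diag(\phi_i(0))$.
The min-norm augmentation of~\cite{ML} enforces the modified constraints
\begin{equation}
\alpha_\pi y_{\lim}^{\min}\le H_xx+H_\pi u\le\alpha_\pi y_{\lim}^{\max}.
\label{modified}
\end{equation}
With $\sat$ denoting component-wise clipping to the bounds in~\eqref{modified}, it reads
\begin{equation}
\pi=-H_\pi^{-1}\dz(v),\qquad v=Fx,\qquad F=H_x-H_\pi K.
\label{aug}
\end{equation}
For a diagonal matrix $\delta$, define
\begin{equation}
A_\delta=A-BK-BH_\pi^{-1}\delta F,\qquad
L_u(s;\delta)=(K+H_\pi^{-1}\delta F)(sI-A)^{-1}B,
\end{equation}
and $S_\delta=(I+L_u(\cdot\,;\delta))^{-1}$.
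The \emph{frozen modes} are those with binary $\delta$.

\begin{assum}\label{as1}
The limits are finite, and $y_{\lim}^{\min}<0<y_{\lim}^{\max}$.
\end{assum}

\begin{define}[Design]
A design is a tuple $(A,B,C_{\lim},K,\phi_1,\dots,\phi_m)$, of any finite order, for which $H_\pi$ is nonsingular and both $A_0$ and $A_I$ are Hurwitz.
The last condition is the CBF-ability of~\cite{ML}.
\end{define}

The sensitivity and loop gain at the limiter breakpoint are
\begin{equation}
W(s)=I+F(sI-A_0)^{-1}BH_\pi^{-1},\qquad
G(s)=W(s)^{-1}-I=-F(sI-A_I)^{-1}BH_\pi^{-1}.
\label{W}
\end{equation}
Apart from initial conditions, the closed loop is
\begin{equation}
v=(I-W)\dz(v),\qquad\text{equivalently}\qquad v=-G\sat(v).
\label{loop}
\end{equation}
Moreover,
\begin{equation}
\det(sI-A_\delta)=\det(sI-A_0)\det\big(I-\delta+\delta W(s)\big),
\label{det}
\end{equation}
and for binary $\delta$ the last factor is a principal minor of $W(s)$.

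\begin{define}[Margin Test]\label{deftest}
A margin test is an open connected set $\Omega\subset\C^{m\times m}$ with $I\in\Omega$ and $U\Omega U^*=\Omega$ for every diagonal unitary $U$.
A design passes the test if $W(\jj\omega)\in\Omega$ for all $\omega\ge0$.
A multiplier for $\Omega$ is a constant complex diagonal matrix $\Lambda$ with
\begin{equation}
\He(\Lambda W)\succ0\qquad\text{for all }W\in\Omega.
\label{mult}
\end{equation}
\end{define}

Since $W(\jj\infty)=I$, only the component containing $I$ of an open set can matter.
The invariance says that the test does not see relative time shifts of the channels, which commute with the saturation.
Singular values, structured singular values, eigenvalue loci, principal minors, numerical ranges, and Gershgorin discs all have this invariance.
No convexity is assumed.

\section{Classification of Margin Tests}
\subsection{Closed-Loop Stability and Robustness Margins}
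Theorem~\ref{thm1} gives the classification, and Theorem~\ref{thm2} describes what an invalid test lets through.
Their proofs and those of the lemmas are in the appendices.

\begin{thm}\label{thm1}
Fix $m\ge1$, limits satisfying Assumption~\ref{as1}, and a margin test $\Omega$.
The following statements are equivalent for the augmentation~\eqref{aug}.
\begin{enumerate}
\item[(a)] $\Omega$ has a multiplier.
\item[(b)] Every design that passes $\Omega$ is globally exponentially stable.
\item[(c)] No design that passes $\Omega$ has a nonconstant periodic solution.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
Let Assumption~\ref{as1} hold, and let the margin test $\Omega$ have no multiplier.
Then there is a compact set $\mathcal K\subset\Omega$ such that, for every $\eps>0$ and every nonempty open interval $J\subset(0,\infty)$, some design has all of the following properties.
\begin{enumerate}
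\item[(i)] $W(\jj\omega)\in\mathcal K$ for all $\omega\ge0$, and $\|W(\jj\omega)-I\|<\eps$ for all $\omega\ge0$ outside $J$.
\item[(ii)] The plant is stable and controllable, and all relative degrees are one.
\item[(iii)] For every binary $\delta$, $A_\delta$ is Hurwitz and $\|2S_\delta-I\|_\infty<1+\eps$.
\item[(iv)] The closed loop has a nonconstant periodic solution that satisfies the constraints in~\eqref{plant}.
\end{enumerate}
\end{thm}

The bound in (iii) is a disk margin.
As $\eps\to0$, it gives every frozen mode simultaneous input gain margins approaching $(0,\infty)$ and phase margins approaching $\pm90$ degrees.

\begin{rem}
For $\re\Lambda\succ0$, the set $\{W:\He(\Lambda W)\succ0\}$ is itself a margin test.
Hence a given design passes some valid margin test exactly when the inequalities $\He(\Lambda W(\jj\omega))\succ0$, $\omega\in[0,\infty]$, have a diagonal solution $\Lambda$.
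This is a convex problem.
If $\Omega$ is closed under complex conjugation, then $\Lambda$ can be replaced by its real part, and~\eqref{mult} is the ordinary multiloop circle criterion.
\end{rem}

\subsection{Derivation of a Sampled Oscillation}
For the rest of this section, $\Omega$ is a margin test without a multiplier.
The first step turns this assumption into an energy balance in every channel.

\begin{lem}\label{lem1}
There are $W_1,\dots,W_{\bar k}\in\Omega$ and $z_1,\dots,z_{\bar k}\in\C^m$, with all entries $z_{ki}$ nonzero, such that $\sum_k\overline{z_{ki}}\,(W_kz_k)_i=0$ for $i=1,\dots,m$.
\end{lem}

Scale the $z_k$ by a common factor so that $X_i=(\sum_k|z_{ki}|^2)^{1/2}\le1/4$.
Set $p_{ki}=|z_{ki}|^2/X_i^2$ and $\mu_{ki}=(W_kz_k)_i/z_{ki}$.
Then
\begin{equation}
\sum_{k=1}^{\bar k}p_{ki}=1,\qquad\sum_{k=1}^{\bar k}p_{ki}\mu_{ki}=0.
\label{balance}
\end{equation}
We also set $\mu_{0i}=1$, which corresponds to $W=I$.

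The pairs of Fourier coefficients of $v$ and $\dz(v)$ that we aim for form the set
\begin{equation}
\mathcal O=\{(v,d)\in\C^m\times\C^m:\ d\ne0,\ v=(I-W)d\text{ for some }W\in\Omega\}.
\end{equation}
This set is open, because a small change of $(v,d)$ is absorbed by a small rank-one change of $W$.
It is invariant when both entries are multiplied by a nonzero scalar or by a diagonal unitary matrix.
It contains each pair $((I-W_k)z_k,z_k)$.
Consequently, there is $\eps_0\in(0,1/2)$ such that, for $k\ge1$, $b>0$, and $z,d\in\C^m$,
\begin{equation}
\Big|\log\frac{|z_i|}{b|z_{ki}|}\Big|\le\eps_0,\quad|d_i-z_i|\le\eps_0|z_i|\quad\forall i
\qquad\Longrightarrow\qquad\big(((1-\mu_{ki})z_i)_i,\ d\big)\in\mathcal O.
\label{tol}
\end{equation}

The idea is to let the deadzone output consist of tall isolated pulses.
If the matrices $W_k$ are distributed irregularly over the harmonics, then~\eqref{balance} makes the response to a pulse spread out in time with small amplitude.
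That response fits inside the limits, as the output of a saturation must.
Lemma~\ref{lem2} supplies one group of pulses, with spectrum $\gamma$, and an arrangement of the classes $k$ that suits all channels at once.

\begin{lem}\label{lem2}
For every $\eta>0$, there are an integer $R\ge1$, a number $\gamma_0>0$, and $c_i\in\C$ with $|c_i|\le\eta$ such that the following holds for $\gamma(\theta)=\prod_{a=1}^R2\cos\theta_a$ on $\T^R$.
For every $\eta'>0$, there are a partition of $\T^R$ into congruent half-open cubes indexed by $Q=\Z_M^R$ with $M\ge2$, permutations $\beta_1,\dots,\beta_m$ of $Q$, and a map $k:Q\to\{0,\dots,\bar k\}$ with these properties.
\begin{enumerate}
\item[(i)] If $k=k(q)\ne0$, there is $b>0$ such that, for every $i$, the bounds $|\gamma|\ge\gamma_0$ and $|\log(|\gamma|/(b\sqrt{p_{ki}}))|\le\eps_0$ hold on the cube $\beta_i(q)$.
\item[(ii)] Let $\rho_i$ equal $\mu_{k(q)i}$ on the cube $\beta_i(q)$.
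All Fourier coefficients of $\rho_i\gamma$ have modulus at most $\eta+\eta'$, and those indexed by $\{\pm1\}^R$ are within $\eta'$ of $c_i$.
\end{enumerate}
\end{lem}

Each channel needs the elements of $Q$ in its own order $\beta_i$.
These orders are reconciled on a larger grid.
Given a coloring $\chi:Q^D\to Q$, consider an axis line, on which one coordinate $a_l$ of $a\in Q^D$ varies and the others are fixed.
Call it an \emph{$i$-line} with direction $l$ and shift $g\in Q$ if $\beta_i(\chi(a))=a_l+g$ along it.

\begin{lem}\label{lem3}
For every $\eta'>0$, there are $D$, a coloring $\chi$, and, for each $i$, a finite list of families of pairwise disjoint $i$-lines such that every point of $Q^D$ is covered by at least a fraction $1-\eta'$ of the families in each list.
\end{lem}

Together, these lemmas give a sampled signal that is balanced at every one of its harmonics.

\begin{lem}\label{lem4}
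There is $\eps_1>0$ such that, for all $\eta_0,\ell>0$, there are $N$ and a nonzero $V:\Z_N\to\C^m$ with $|V_i|\le1$ and the following property.
Let $\Phi=(\Phi_1,\dots,\Phi_m)$ act component-wise, where each $\Phi_i$ is $\ell$-Lipschitz on the closed unit disc and satisfies
\begin{equation}
\Phi_i(e^{\jj\varphi}z)=e^{\jj\varphi}\Phi_i(z),\qquad|\Phi_i(z)-z|\le\eps_1,\qquad\Phi_i(z)=0\ \text{ if }|z|\le\eta_0.
\label{Phi}
\end{equation}
Then $(\hat V(n),\widehat{\Phi(V)}(n))\in\mathcal O$ whenever $\hat V(n)\ne0$.
\end{lem}

\subsection{Derivation of a Continuous-Time Oscillation}
In Lemmas~\ref{lem5} and~\ref{lem6}, $\sat$ clips to $[y_{\lim}^{\min},y_{\lim}^{\max}]$.
On a fast carrier, the deadzone acts on the complex envelope through its describing function
\begin{equation}
\Psi_i(z)=\frac1\pi\int_0^{2\pi}\dz_i\big(\re(ze^{\jj\varphi})\big)e^{-\jj\varphi}\,d\varphi.
\label{Psi}
\end{equation}
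Lemma~\ref{lem5} interpolates the samples by a band-limited pulse.
Lemma~\ref{lem6} adds the carrier and produces an exact solution, with no harmonics neglected.

\begin{lem}\label{lem5}
There is a nonzero $2\pi$-periodic trigonometric polynomial $Z$ with values in $\C^m$ such that $(\hat Z(n),\widehat{\Psi(Z)}(n))\in\mathcal O$ whenever $\hat Z(n)\ne0$.
\end{lem}

\begin{lem}\label{lem6}
There is a compact $\mathcal K\subset\Omega$ such that, for all $\eps$ and $J$ as in Theorem~\ref{thm2}, there is a stable real rational $W$ with $W(\infty)=I$ and the following properties.
It maps the closed first quadrant into $\mathcal K$, it satisfies $\|W(\jj\omega)-I\|<\eps$ for $\omega\ge0$ outside $J$, and $v=(I-W)\dz(v)$ has a nonconstant periodic solution.
\end{lem}

\section{Augmentation Design with Slow Release}
Theorem~\ref{thm2} concerns a limiter that releases instantly.
The constraints require only that it engage instantly.
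Let $g_i(z)=\sat_i(z)/z$ with $g_i(0)=1$, choose a release rate $\sigma>0$, and replace~\eqref{aug} by
\begin{equation}
\kappa_i(t)=\min_{0\le\tau\le t}\big[g_i(v_i(\tau))+\sigma(t-\tau)\big],\qquad
\pi=-H_\pi^{-1}\big(I-\diag\kappa\big)v.
\label{slow}
\end{equation}
The construction combines the gain reduction of the error governor~\cite{KAS} with stability under small average variation~\cite{Gao}.

\begin{thm}\label{thm3}
Let Assumption~\ref{as1} hold, and let $A_\delta$ be Hurwitz for every diagonal $\delta$ with entries in $[0,1]$.
For all sufficiently small $\sigma>0$, the augmentation~\eqref{slow} enforces~\eqref{modified} and gives $|x(t)|\le Ce^{-ct}|x(0)|$, with $C,c>0$ independent of $x(0)$.
It vanishes until $v$ first exceeds a bound, and it vanishes identically after a finite time.
\end{thm}

\section{Trade Studies}
This section evaluates common specifications under Assumption~\ref{as1} and the static augmentation~\eqref{aug}.

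\subsection{Simultaneous Gain and Phase Margins}
\begin{cor}\label{cor1}
Let $m\ge2$.
No margin test that is invariant under positive diagonal similarity has a multiplier.
In particular, for every $\bar\delta\ge1$ there is a design with a nonconstant periodic solution for which $A_\delta$ is Hurwitz for all complex diagonal $\delta$ with $|\delta_i|\le\bar\delta$.
\end{cor}
\begin{proof}
Choose $W\in\Omega$ with $W_{12}\ne0$.
Diagonal similarity makes $W_{12}$ arbitrarily large and $W_{21}$ arbitrarily small, and it fixes the diagonal.
Since a multiplier is invertible, this contradicts~\eqref{mult}.
For the second statement, apply Theorem~\ref{thm2} to the set of $W$ with $\det(I-\delta+\delta W)\ne0$ for all such $\delta$.
This set is open, star-shaped about $I$, and invariant under diagonal similarity and conjugation.
By~\eqref{det}, no $A_\delta$ has an imaginary eigenvalue.
Since $A_0$ is Hurwitz, all of them are Hurwitz.
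\end{proof}

For $m=1$, stability for all complex $|\delta|\le1$ implies global stability by the small-gain theorem.
For two constraints, no finite radius suffices.
The designs of Corollary~\ref{cor1} satisfy the hypothesis of Theorem~\ref{thm3}, so slow release removes their oscillations.

\subsection{Diagonal Dominance}
\begin{cor}
For $0<g\le1$, the test $\{(I+G)^{-1}:\max_i\sum_l|G_{il}|<g\}$ guarantees global exponential stability if and only if $g\le2/(1+\sqrt m)$.
\end{cor}
\begin{proof}
The multipliers of this test form a convex cone that is invariant under conjugation and permutations.
The cone is therefore nonempty exactly when it contains $I$, that is, when $\He(I+G)\succ0$ throughout the test.
For a unit vector $z$, the supremum of $-\re z^*Gz$ is $g\|z\|_1\|z\|_\infty$, and it is not attained.
The maximum of $\|z\|_1\|z\|_\infty$ is that of $t^2+t\sqrt{(m-1)(1-t^2)}$ on $[0,1]$, which is $(1+\sqrt m)/2$.
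\end{proof}

\subsection{Frequency-Dependent Specifications}
Theorem~\ref{thm2} also restricts specifications that vary with frequency, although here it gives only a necessary condition.

\begin{cor}
Let $\Omega(\omega)$ be margin tests whose graph is open in $[0,\infty]\times\C^{m\times m}$.
Suppose that no design with $W(\jj\omega)\in\Omega(\omega)$ for all $\omega\ge0$ has a nonconstant periodic solution.
Then $\Omega(\omega_0)$ has a multiplier for every $\omega_0\in(0,\infty)$.
\end{cor}
\begin{proof}
Otherwise, apply Theorem~\ref{thm2} to $\Omega(\omega_0)$.
By compactness, $\mathcal K\subset\Omega(\omega)$ on an interval $J$ around $\omega_0$, and some $\eps$-ball about $I$ lies in every $\Omega(\omega)$.
The resulting design meets the specification and oscillates.
\end{proof}

\section{Conclusions}
For the closed-form CBF augmentation with box constraints, the frequency-independent and delay-invariant tests of Definition~\ref{deftest} certify global stability exactly when they admit a constant diagonal multiplier.
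Stability of all frozen modes and nearly ideal input margins do not enlarge this class.
The result concerns tests: an individual design can be stable without passing a valid one, for example by the Popov criterion or because its order is low.
The oscillating designs constructed here have high order and lightly damped poles, and their periodic solutions are not claimed to be attracting.
When no multiplier exists but all frozen gains in $[0,1]$ are stable, slow release gives a global guarantee under the same modified constraints.

\section*{Appendix A: Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Positive weights can be absorbed into the $z_k$.
If the claim fails, then $0$ therefore lies outside the convex hull of the vectors $(\overline{z_i}(Wz)_i)_i$, where $W\in\Omega$ and $z$ has nonzero entries.
Separation and density give a diagonal $\Lambda\ne0$ with $\He(\Lambda W)\succeq0$ on $\Omega$.
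Suppose $\Lambda_{ii}=0\ne\Lambda_{ll}$.
The $(i,i)$ entry of $\He(\Lambda W)$ is zero, so its $(l,i)$ entry $\Lambda_{ll}W_{li}/2$ vanishes on the open set $\Omega$, which is impossible.
Thus $\Lambda$ is invertible.
For $W\in\Omega$ and small $t>0$, we have $W-t\Lambda^{-1}\in\Omega$, and hence $\He(\Lambda W)\succeq tI$.
This makes $\Lambda$ a multiplier, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
\emph{Step 1: class probabilities.}
Let $d\theta$ be normalized measure on $\T^R$.
Under the probability measure $2^{-R}\gamma^2d\theta$, the variable $h=\log|\gamma|$ is a sum of $R$ independent, identically distributed variables with a density and finite variance.
Let $f$ be the density of $h$.
The standardized densities of such sums converge in $L_1$ to the normal density, by Prokhorov's local limit theorem~\cite[Ch.~4]{IL}.
Hence $\|f(\cdot+a)-f\|_1\to0$ as $R\to\infty$, for every fixed $a$.

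Put $s_{ki}=\frac12\log p_{ki}$.
For $H>0$, define
\[
f_k(h)=\mathbf 1_{|h|\le H}\min_i f(h+s_{ki}),\qquad
\psi_{ki}(h)=p_{ki}\frac{f_k(h-s_{ki})}{f(h)}\in[0,p_{ki}],
\]
with $\psi_{ki}=0$ where $f=0$.
In channel $i$, we will choose class $k\ge1$ with probability $\psi_{ki}(h)$, and class $0$ otherwise.
By~\eqref{balance}, the conditional mean of $\mu_{ki}$ is
\[
\varphi_i(h)=\sum_{k\ge1}\big(p_{ki}-\psi_{ki}(h)\big)(1-\mu_{ki}).
\]
It is bounded independently of $R$ and $H$, and $\int(p_{ki}-\psi_{ki})f=p_{ki}(1-\int f_k)$.
Taking first $R$ and then $H$ large gives $\int|\varphi_i|^2f\le\eta^2$.

The function $\varphi_i(\log|\gamma|)\gamma$ is even in each variable and changes sign when that variable is shifted by $\pi$.
Its Fourier coefficients are therefore supported on vectors of odd integers and are constant on their sign orbits, which have $2^R$ elements.
Its squared $L_2$ norm is at most $2^R\eta^2$.
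By Parseval's identity, every coefficient has modulus at most $\eta$.
Let $c_i$ be the common coefficient on $\{\pm1\}^R$.

\emph{Step 2: assignment to cubes.}
Independently for each channel $i$ and each cube, draw a uniform point of the cube, and then a class $k$ with the above probabilities.
If $k\ne0$, give the cube the label $(k,\lfloor2(h-s_{ki})/\eps_0\rfloor)$, where $h$ is evaluated at the drawn point.
The number of possible labels is finite and independent of $M$.
Under $d\theta$, the variable $h$ has density $2^Re^{-2h}f(h)$.
Since $p_{ki}e^{-2s_{ki}}=1$, the expected fraction of cubes with class $k$ and with $h-s_{ki}$ in an interval $I'$ is
\[
\int_{I'}2^Re^{-2h}f_k(h)\,dh,
\]
which does not depend on $i$.
By Chebyshev's inequality, with probability tending to one as $M\to\infty$, the count of each label differs between channels by $o(|Q|)$.

Let $\tilde\rho_i$ equal $\mu_{ki}$ on the cubes of class $k$ in channel $i$.
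Its expectation is the cube-wise average of $\varphi_i(\log|\gamma|)$, which converges to that function in $L_1$.
Let $\zeta_a$ be the value of $\tilde\rho_i-\mathbb E\tilde\rho_i$ on cube $a$.
The Fourier coefficient of this difference at $\tau\in\Z^R$ has modulus at most
$\big||Q|^{-1}\sum_a\zeta_ae^{-2\pi\jj a\cdot\tau/M}\big|$.
There are only $|Q|$ such sums, and the $\zeta_a$ are independent, centered, and bounded.
Hoeffding's inequality and a union bound show that their maximum tends to zero in probability.
Multiplication by $\gamma$ enlarges this maximum by a factor of at most $2^R$.

Fix a large $M$ and an outcome with these properties.
Move $o(|Q|)$ cubes to class $0$ so that each label has the same count in all channels.
This changes every Fourier coefficient by $o(1)$.
Choose the permutations so that the cubes $\beta_1(q),\dots,\beta_m(q)$ carry the same label, or all have class $0$, and let $k(q)$ be their class.
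This proves (ii).
On labeled cubes, $|\gamma|$ is bounded below independently of $M$, so the oscillation of $\log|\gamma|$ is below $\eps_0/2$ for large $M$.
For the label $(k,n)$, statement (i) then holds with $b=e^{n\eps_0/2}$ and $\gamma_0=e^{-H-\eps_0}\min\sqrt{p_{ki}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Color the points independently and uniformly.
Given the color of a point $a$, each of the $D$ lines through $a$ is an $i$-line with probability $p=|Q|^{1-|Q|}$, independently of the others.
For fixed $\eta_1>0$, the event that the number of $i$-lines through $a$ lies outside $(1\pm\eta_1)pD$ has probability at most $2e^{-2\eta_1^2p^2D}$.
This event is mutually independent of the events at points that differ from $a$ in more than two coordinates.
At most $m(1+D|Q|)^2$ events remain.
For large $D$, the Lov\'asz local lemma~\cite{AS} gives a coloring for which none of the events occurs.

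The theorem of Pippenger and Spencer~\cite{PS} states the following.
For each edge size and each $\eta_2>0$, there is $\eta_3>0$ with this property: a uniform hypergraph with sufficiently many vertices, maximum degree $\Delta$, minimum degree at least $(1-\eta_3)\Delta$, and at most $\eta_3\Delta$ edges through any two vertices splits into at most $(1+\eta_2)\Delta$ matchings.

Apply it to the $i$-lines, of which at most one passes through two points, with $\eta_1$ small and $D$ large.
The lines through a point belong to different matchings.
Thus each point is covered by a fraction at least $(1-\eta_1)/((1+\eta_1)(1+\eta_2))$ of the matchings.
This exceeds $1-\eta'$ for small $\eta_1,\eta_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem4}]
Set $\eps_1=\eps_0\min_iX_i/4$ and $\eta=\min(\eta_0,\eps_0/4)$.
Fix $R,\gamma_0,c_i$ from Lemma~\ref{lem2}.
Apply Lemmas~\ref{lem2} and~\ref{lem3} with a small $\eta'$.
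Constants in $O(\eta')$ may depend on the data fixed so far, but not on $\eta'$, $M$, or $D$.

\emph{Step 1: definition of the spectrum.}
Use the frequency group
\[
\Gamma=\Gamma_1\times\dots\times\Gamma_D\times\Z_{N_1}\times\dots\times\Z_{N_m}\times\Z_{N_0},
\]
where each $\Gamma_l\subset\T^R$ is a product of $R$ subgroups of $\T$ of prime order.
Choose these $RD$ orders and $N_1,\dots,N_m$ as distinct primes in $[P,2^{1/(R+m)}P]$.
This is possible for large $P$ by the prime number theorem.
Let $N_0$ be a prime larger than their product.
Then $\Gamma$ is cyclic, so it is the frequency group of $\Z_N$ with $N=|\Gamma|$.

A frequency $n=(\theta_1,\dots,\theta_D,n_1,\dots,n_m,n_0)$ determines a point $a(n)\in Q^D$, whose $l$th coordinate is the cube containing $\theta_l$.
The coordinate $n_i$, reduced modulo the length of the $i$th list, selects a family of $i$-lines.
Suppose that $a(n)$ lies on a line of this family, with direction $l$ and shift $g$.
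The \emph{$i$-cell} $\mathcal C$ of $n$ is the coset obtained by varying $\theta_l$, $n_0$, and all $n_{i'}$ with $i'\ne i$.
The $i$-cells are pairwise disjoint.
Give them distinct numbers $t_{\mathcal C}\in\Z_{N_0}$.
On $\mathcal C$, write $\theta'=\theta_l+2\pi g/M$ and set
\begin{equation}
\hat E_i(n)=\frac{X_i}{N_0P^{R+m-1}}\,\gamma(\theta')\,e^{-2\pi\jj n_0t_{\mathcal C}/N_0}.
\label{E}
\end{equation}
Set $\hat E_i=0$ outside the $i$-cells.
Let $k(n)=k(\chi(a(n)))$ if $n$ belongs to a cell of every channel, and $k(n)=0$ otherwise.
Define
\[
\hat V_i(n)=(1-\mu_{k(n)i})\hat E_i(n).
\]

\emph{Step 2: the signal in time.}
Since $k(n)$ does not depend on $n_0$, the cell $\mathcal C$ contributes to $E_i$ and $V_i$ only at times whose last coordinate is $t_{\mathcal C}$.
Different $i$-cells thus occupy disjoint times, and both signals vanish at the remaining times.
At a time $t$ of $\mathcal C$, let $\tau\in\Z^R$ be the coordinate dual to $\theta_l$, taken with least absolute residues.
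Let $\tau'$ be dual to $(n_{i'})_{i'\ne i}$.
Fourier inversion gives
\begin{equation}
E_i(t)=X_{\mathcal C}\upsilon(t)\,\mathbf 1_{\tau\in\{\pm1\}^R,\ \tau'=0},\qquad
E_i(t)-V_i(t)=X_{\mathcal C}\upsilon(t)\,\Sigma(\tau,\tau').
\label{time}
\end{equation}
Here $|\upsilon(t)|=1$ and $X_{\mathcal C}=X_i|\mathcal C|/(N_0P^{R+m-1})\in[X_i,2X_i]$.
The number $\Sigma(\tau,\tau')$ is the mean over $\mathcal C$ of $\mu_{k(n)i}\gamma(\theta')e^{\jj\tau\cdot\theta'}$ times the character $\tau'$.

By the definition of an $i$-line, $\theta'$ lies in the cube $\beta_i(\chi(a(n)))$.
Hence $\mu_{k(n)i}=\rho_i(\theta')$ unless $n$ lies in no cell of some other channel.
The coordinates $n_{i'}$ vary freely in $\mathcal C$.
By Lemma~\ref{lem3}, the exceptions therefore form a fraction at most $2m\eta'$ of every cell, for large $P$.

Next, approximate the Riemann integrable function $\rho_i\gamma$ within $\eta'$ in $L_1$ by a trigonometric polynomial.
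For large $P$, the mean absolute error on each shifted grid $\Gamma_l+2\pi g/M$ is at most $2\eta'$, and the polynomial is sampled without aliasing.
It follows that, uniformly in $\mathcal C,\tau,\tau'$,
\[
\Sigma(\tau,\tau')=\mathbf 1_{\tau'=0}\,\widehat{\rho_i\gamma}(-\tau)+O(\eta').
\]
By Lemma~\ref{lem2}(ii) and~\eqref{time}, for small $\eta'$ we have $|V_i|\le\eta_0$ where $E_i=0$.
Where $E_i\ne0$, we have $V_i=(1-c_i+O(\eta'))E_i$, with a factor that depends only on $\mathcal C$ and $\tau$.
The same estimates give $V\ne0$ and $|V_i|\le1$.

\emph{Step 3: passage through $\Phi$.}
By~\eqref{Phi}, $\Phi_i(V_i)$ vanishes where $E_i$ does.
On the pulses of $\mathcal C$, phase equivariance and the Lipschitz bound give
\[
\Phi_i(V_i)=\big(b_{\mathcal C}+O(\eta')\big)E_i,\qquad
b_{\mathcal C}=\Phi_i\big(X_{\mathcal C}(1-c_i)\big)/X_{\mathcal C}.
\]
Here $|b_{\mathcal C}-1|\le\eta+\eps_1/X_i\le\eps_0/2$, and the error factor depends only on $\mathcal C$ and $\tau$.
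The pulses of $\mathcal C$ with one fixed $\tau$ have the spectrum~\eqref{E} with $e^{-\jj\tau\cdot\theta'}$ in place of $\gamma(\theta')$, supported on $\mathcal C$.
Thus errors from different cells do not overlap in frequency.
Summing over the $2^R$ values of $\tau$ gives, wherever $|\gamma(\theta')|\ge\gamma_0$,
\[
\big|\widehat{\Phi_i(V_i)}(n)-\hat E_i(n)\big|\le\big(\eps_0/2+O(\eta')\big)|\hat E_i(n)|\le\eps_0|\hat E_i(n)|.
\]
If $\hat V(n)\ne0$, then $k(n)\ne0$.
Lemma~\ref{lem2}(i) applies in all channels with the same $q=\chi(a(n))$.
Since $X_i\sqrt{p_{ki}}=|z_{ki}|$, both hypotheses of~\eqref{tol} hold for $z=\hat E(n)$ and $d=\widehat{\Phi(V)}(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem5}]
Let $\underline y$ and $\bar y$ be the smallest and largest moduli of the limits.
Each $\Psi_i$ is phase equivariant and $2$-Lipschitz.
It vanishes for $|z|\le\underline y$ and satisfies $|\Psi_i(z)-z|\le2\bar y$.

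\emph{Step 1: the pulse.}
We use a window of Dolph--Chebyshev type.
For $0<a<1$ and $\beta\ge4$, let
\[
w_0(\xi)=\cos\Big(\tfrac12\sqrt{\xi^2-\beta^2}\Big)\Big(\frac{\sin(\xi/\beta)}{\xi/\beta}\Big)^2,\qquad
\xi_0=\beta-a,\qquad c=\cosh\Big(\tfrac12\sqrt{\beta^2-\xi_0^2}\Big).
\]
This function is entire, of exponential type at most one, and integrable on the real line.
It is at least $0.7c$ on $[-\xi_0,\xi_0]$.
The integral of $|w_0|$ outside that interval is at most $2ac+\pi\beta$.
Since $c\ge\cosh(\frac12\sqrt{a\beta})$, this is at most $3ac$ for large $\beta$.
For small $a$, a positive multiple $\hat w$ of $w_0$ therefore satisfies
\[
\int_{|\xi|>\xi_0}|\hat w|\le\underline y,\qquad
\hat w(\xi)\ge(\underline y+4\bar y)/\eps_1\quad\text{for }|\xi|\le\xi_0.
\]
By the Paley--Wiener theorem, $\hat w(\xi)=\int w(\tau)e^{-\jj\xi\tau}d\tau$ for a continuous $w$ supported in $[-1,1]$.
Its band-limited part $\tilde w(\tau)=\frac1{2\pi}\int_{-\xi_0}^{\xi_0}\hat w(\xi)e^{\jj\xi\tau}d\xi$ satisfies $|\tilde w-w|\le\underline y/2$.
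For $|\xi|\le\xi_0$ and $|z|\le1$, define
\[
\Phi_i^\xi(z)=\frac1{\hat w(\xi)}\int_{-1}^1\Psi_i\big(z\tilde w(\tau)\big)e^{-\jj\xi\tau}d\tau.
\]
Because $|\Psi_i(z\tilde w)-zw|\le2\bar y+\underline y/2$, these maps satisfy~\eqref{Phi} with $\eta_0=\underline y/\|\tilde w\|_\infty$.
They have a common Lipschitz constant.
Take $N$ and $V$ from Lemma~\ref{lem4}.
The pairs $(\hat V(n),\widehat{\Phi^\xi(V)}(n))$, with $\hat V(n)\ne0$ and $|\xi|\le\xi_0$, form a compact subset of $\mathcal O$.

\emph{Step 2: interpolation.}
For large $T$, put $\xi_n=2\pi n/(NT)$ and
\[
\tilde w_T(\tau)=\frac1{NT}\sum_{|\xi_n|\le\xi_0}\hat w(\xi_n)e^{\jj\xi_n\tau},\qquad
Z(\tau)=\sum_{t=0}^{N-1}V(t)\tilde w_T(\tau-tT).
\]
Then $\hat Z(n)=T^{-1}\hat w(\xi_n)\hat V(n)$ for $|\xi_n|\le\xi_0$, and $\hat Z(n)=0$ otherwise.
In particular, $Z\ne0$ for large $T$.
As $T\to\infty$, the Riemann sums $\tilde w_T$ converge to $\tilde w$ on compact sets.
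Summation and integration by parts bound both functions by $O(1/|\tau|)$ for $|\tau|\le NT/2$, uniformly in $T$.
Hence $Z(tT+\tau)=V(t)\tilde w(\tau)+o(1)$, uniformly for $|\tau|\le T/2$.
For large $T$, $\Psi(Z(tT+\tau))$ therefore vanishes when $1\le|\tau|\le T/2$.
Consequently,
\[
\widehat{\Psi(Z)}(n)=T^{-1}\hat w(\xi_n)\big(\widehat{\Phi^{\xi_n}(V)}(n)+o(1)\big),
\]
uniformly for $|\xi_n|\le\xi_0$.
The claim follows for large $T$ from compactness and the scaling invariance of $\mathcal O$.
Finally, rescale the period to $2\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem6}]
Let $n$ range over the finite spectrum of $Z$.
Put $d_n=\frac12\widehat{\Psi(Z)}(n)\ne0$, and choose $W^{(n)}\in\Omega$ with $\frac12\hat Z(n)=(I-W^{(n)})d_n$.

\emph{Step 1: interpolation inside $\Omega$.}
Let $\mathbb D=\{z:|z-\frac12|\le\frac12\}$.
There are matrix polynomials $P_n$ with $P_n(\mathbb D)\subset\Omega$, $P_n(0)=I$, and $P_n(1)=W^{(n)}$.
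Indeed, connectedness and the Weierstrass theorem give a polynomial path in $\Omega$ with these endpoints.
It maps a complex neighborhood of $[0,1]$ into $\Omega$.
For small $a>0$, the function $z^a/(z^a+(1-z)^a)$ maps $\mathbb D$ into that neighborhood and fixes $0$ and $1$.
It is continuous on $\mathbb D$ and analytic inside, so it is a uniform limit of polynomials fixing $0$ and $1$.
Compose the path with one of them.

Choose $\rho>0$ so that the closed $2\rho$-neighborhood $\mathcal K$ of $\bigcup_nP_n(\mathbb D)$ lies in $\Omega$.
For vectors $|y_n|\le\rho|d_n|$, a large integer $\nu$, and small $\eta>0$, set
\[
\zeta_n(s)=\frac{\eta}{s-\jj(\nu+n)+\eta},\qquad
W_+(s)=\sum_n\Big[P_n(\zeta_n(s))-I+\zeta_n(s)\frac{y_nd_n^*}{|d_n|^2}\Big].
\]
Then $W(s)=I+W_+(s)+\overline{W_+(\bar s)}$ is stable and real rational, with $W(\infty)=I$.
Each $\zeta_n$ maps the closed right half-plane into $\mathbb D$.
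There, the $n$th summand is $O(\eta)$ when $|s-\jj(\nu+n)|\ge\frac12$, uniformly in $\nu$ and $y$.
At any point of the closed first quadrant, all summands but at most one are thus $O(\eta)$, including the conjugate ones.
Hence $W(s)\in\mathcal K$ there for small $\eta$.

\emph{Step 2: the exact solution.}
We split the harmonics as in the justification of the describing function method~\cite{BF}.
Let $v^0=\re(e^{\jj\nu t}Z(t))$, and let $\Pi$ remove the harmonics $\pm(\nu+n)$.
On real $2\pi$-periodic $L_2$ signals, $\Pi(I-W)$ has norm $O(\eta)$.
By contraction,
\[
v^1=\Pi(I-W)\dz(v^0+v^1)
\]
has a unique solution, which is $O(\eta)$ and continuous in $y$.
By averaging over the carrier and~\eqref{Psi}, the coefficient of $\dz(v^0)$ at $\nu+n$ tends to $d_n$ as $\nu\to\infty$.
The remaining equations for $v=v^0+v^1$ are therefore
\[
(I-W^{(n)})d_n=\Big(I-W^{(n)}-\frac{y_nd_n^*}{|d_n|^2}+O(\eta)\Big)\big(d_n+o(1)\big).
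\]
They have the form $y_n=e_n(y)$, where $e_n$ is continuous and tends to zero uniformly as $\nu\to\infty$ and $\eta\to0$.
Brouwer's theorem gives a solution.
The resulting $v$ is nonconstant because $Z\ne0$.

Finally, choose $\omega_0\in J$ and replace $W(s)$ by $W(\nu s/\omega_0)$, which rescales time.
For large $\nu$, the intervals $|\omega-\nu-n|<\frac12$ are carried into $J$.
At all other nonnegative frequencies, $W-I=O(\eta)$.
\end{proof}

\section*{Appendix B: Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm2}.
For (a)$\Rightarrow$(b), we follow the multiplier arguments of~\cite{CN,ZF,MR}.

Taking $W=I$ in~\eqref{mult} shows that $\re\Lambda\succ0$.
For $a<1$ close to one, write $\Lambda=\Lambda_+e^{\jj a\pi/2}+\Lambda_-e^{-\jj a\pi/2}$ with positive diagonal $\Lambda_\pm$.
For $0<\eps<1$, let
\[
\vartheta(s)=\Big(\frac{s+\eps}{1+\eps s}\Big)^a=\eps^{-a}\Big(1-\frac{1-\eps^2}{1+\eps s}\Big)^a,\qquad
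\Theta(\jj\omega)=\Lambda_+\vartheta(\jj\omega)+\Lambda_-\overline{\vartheta(\jj\omega)}.
\]
For $\omega\ge0$, the phase of $\vartheta$ lies in $[0,a\pi/2]$.
Thus $\Theta/|\vartheta|$ is a nonzero nonnegative combination of $\Lambda$ and $\bar\Lambda$.
Since $W(0)$ and $W(\infty)$ are real, both $\He(\Lambda W)$ and $\He(\bar\Lambda W)$ are positive definite near $\omega=0$ and $\omega=\infty$.
On the remaining compact interval, $\Theta/|\vartheta|\to\Lambda$ uniformly as $\eps\to0$.
For small $\eps$, it follows that $\He(\Theta W)\succeq cI$ for some $c>0$ and all $\omega\ge0$.
Conjugation extends this to $\omega<0$.

Let $v\in L_2$, $\tau\in[0,1]$, $d=\tau\dz(v)$, and $q=v-d=\sat(v)+(1-\tau)\dz(v)$.
Then $\int d_iq_i\ge0$, and
\[
\int d_i(t)q_i(t-\theta)\,dt\le\int d_i(t)q_i(t)\,dt\qquad\text{for all real }\theta.
\]
For the saturation term this holds pointwise, and for the deadzone term it is the Cauchy--Schwarz inequality.
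By the binomial series, $\eps^a\vartheta$ is one minus the transform of a nonnegative function with integral at most one.
Hence $\langle d,\Theta q\rangle\ge0$.

If $v=(I-W)d+f$ with $v,f\in L_2$, then $q=f-Wd$, and so $c\|d\|_2\le\|\Theta\|_\infty\|f\|_2$.
This bounds the gain from $f$ to $v$ independently of $\tau$, whenever that gain is finite.
It is finite for $\tau=0$.
Changing $\tau$ to $\tau'$ adds the input $(\tau'-\tau)(I-W)\dz(v)$, so the small-gain theorem carries finiteness to $\tau=1$ in steps of fixed size.

Taking $f=Fe^{A_0t}x(0)$ gives $\mathcal V(x(0)):=\int_0^\infty|x|^2dt\le C|x(0)|^2$.
The vector field is globally Lipschitz and vanishes at the origin, so also $\mathcal V(x)\ge c'|x|^2$.
Since $\dot{\mathcal V}=-|x|^2\le-\mathcal V/C$, global exponential stability follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Remove from $\Omega$ all matrices with a vanishing principal minor.
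The remainder is dense and connected, because the removed set is a proper complex algebraic subset.
It is therefore a margin test.
A multiplier for it would be invertible and would satisfy $\He(\Lambda W)\succeq0$ on $\Omega$.
By the last step in the proof of Lemma~\ref{lem1}, it would be a multiplier for $\Omega$.
Hence Lemma~\ref{lem6} applies to the smaller test.

The principal minors of the resulting $W$ do not vanish in the closed right half-plane.
Thus $G=W^{-1}-I$ is stable and strictly proper.
Let $C_G(sI-A_G)^{-1}B_G$ be a minimal realization of $G$.
For large $\alpha$, take $\phi_i(s)=s+\alpha$ and
\[
A=\begin{bmatrix}A_G&(\alpha-1)B_G\\0&-I\end{bmatrix},\quad
B=\begin{bmatrix}B_G\\I\end{bmatrix},\quad
C_{\lim}=\begin{bmatrix}0&I\end{bmatrix},\quad
K=\begin{bmatrix}C_G&(\alpha-1)I\end{bmatrix}.
\]
Then $H_\pi=I$, $\alpha_\pi=\alpha I$, $F=[-C_G\ \ 0]$, and $A_I=\diag(A_G,-\alpha I)$.
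By~\eqref{W}, this design has the prescribed $W$, which proves (i).
The pair $(A_I,B)$ is controllable when $-\alpha$ is not an eigenvalue of $A_G$.
Controllability is invariant under feedback, and $A$ is Hurwitz, which proves (ii).

For binary $\delta$, the matrix $I+(I-\delta)G=(I-\delta+\delta W)W^{-1}$ has a stable inverse $I+E_\delta$.
Here $E_\delta$ is strictly proper and independent of $\alpha$.
Since $\det(sI-A_\delta)=\det(sI-A_I)\det(I+(I-\delta)G)$, every $A_\delta$ is Hurwitz.
Direct calculation gives
\[
I+L_u(s;\delta)=\frac{s+\alpha}{s+1}\big(I+(I-\delta)G\big),\qquad
2S_\delta-I=\frac{s+2-\alpha}{s+\alpha}I+\frac{2(s+1)E_\delta}{s+\alpha}.
\]
The first term has $H_\infty$ norm one for $\alpha\ge1$, and the second has norm $O(1/\alpha)$.
This proves (iii).

The periodic solution of Lemma~\ref{lem6} satisfies $v=-G\sat(v)$ for the limits $y_{\lim}^{\min},y_{\lim}^{\max}$.
Put $Y=\alpha\sat(v)$, and let $x$ be the periodic solution of $\dot x=A_Ix+BY$.
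Then $Fx=\alpha v$, and $Y$ is the clipping of $Fx$ to the bounds in~\eqref{modified}.
Hence $x$ is a nonconstant solution of the closed loop.
Since $\dot y_{\lim}=-\alpha y_{\lim}+Y$, the output $y_{\lim}$ is a weighted average of past values of $Y/\alpha$.
It therefore lies in the box, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The functions $g_i$ are Lipschitz, so $\kappa$ is a causal Lipschitz functional of the trajectory in the supremum norm.
It satisfies $0<\kappa_i\le g_i(v_i)\le1$.
Hence solutions exist globally and are unique.
Moreover, $H_xx+H_\pi u=(\diag\kappa)v$ lies component-wise between $0$ and $\sat(v)$, which gives~\eqref{modified}.

Each $\kappa_i$ is locally Lipschitz in time, and $\kappa_i(t)-\sigma t$ is nonincreasing.
Thus $\int_0^t|\dot\kappa_i|\le1+2\sigma t$.
The closed loop is $\dot x=A_{\delta(t)}x$ with $\delta=I-\diag\kappa$.
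Let $P(\delta)\succ0$ solve $A_\delta^TP+PA_\delta=-I$.
It is smooth on the compact cube of gains.
Therefore $\mathcal V=x^TP(\delta)x$ satisfies $\dot{\mathcal V}\le(-c_1+c_2\sum_i|\dot\kappa_i|)\mathcal V$ almost everywhere, with $c_1,c_2>0$ independent of $\sigma$.
Integration yields
\[
\mathcal V(t)\le e^{mc_2}e^{-(c_1-2mc_2\sigma)t}\,\mathcal V(0),
\]
which proves the estimate for $\sigma<c_1/(2mc_2)$.
Finally, $\kappa_i(t)=1$ whenever $v_i$ has stayed within its bounds on $[\max(0,t-1/\sigma),t]$.
Since $v\to0$, this proves the last statement.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ML} M. Menner and E. Lavretsky, ``Control of linear dynamical systems with operational constraints,'' arXiv:2611.10214, 2026.
\bibitem{Mestres} P. Mestres, S. S. Mousavi, and A. D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.
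\bibitem{Multi} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability analysis in multi-constraint safety filters for linear systems,'' arXiv:2606.15942, 2026.
\bibitem{Lawan} F. Lawan, J. Carrasco, and L. Su, ``Safe stabilising full-order affine control barrier functions for linear systems (extended),'' arXiv:2609.12990, 2026.
\bibitem{Margins} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability margins of CBF-QP safety filters: Analysis and synthesis,'' arXiv:2604.04234, 2026.
\bibitem{Kiss} A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, ``Regions of attraction of CBF-based safety filters for stable planar linear systems,'' arXiv:2610.21221, 2026.
\bibitem{Fitts} R. E. Fitts, ``Two counterexamples to Aizerman's conjecture,'' \emph{IEEE Trans. Automatic Control}, Vol.~11, 1966.
\bibitem{BL} J. Bernat and J. Llibre, ``Counterexample to Kalman and Markus--Yamabe conjectures in dimension larger than 3,'' \emph{Dynamics of Continuous, Discrete and Impulsive Systems}, Vol.~2, 1996.
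\bibitem{SA} M. G. Safonov and M. Athans, ``A multiloop generalization of the circle criterion for stability margin analysis,'' \emph{IEEE Trans. Automatic Control}, Vol.~26, 1981.
\bibitem{CN} Y.-S. Cho and K. S. Narendra, ``An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity,'' \emph{IEEE Trans. Automatic Control}, Vol.~13, 1968.
\bibitem{Cook} P. A. Cook, ``Conditions for the absence of limit cycles,'' \emph{IEEE Trans. Automatic Control}, Vol.~21, 1976.
\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, Vol.~6, 1968.
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Automatic Control}, Vol.~42, 1997.
\bibitem{Meg} A. Megretski, ``Necessary and sufficient conditions of stability: A multiloop generalization of the circle criterion,'' \emph{IEEE Trans. Automatic Control}, Vol.~38, 1993.
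\bibitem{Shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automatic Control}, Vol.~39, 1994.
\bibitem{KS} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.
\bibitem{Khar} A. Kharitenko, ``Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails,'' arXiv:2607.23599, 2026.
\bibitem{SC} P. Seiler and J. Carrasco, ``Construction of periodic counterexamples to the discrete-time Kalman conjecture,'' arXiv:2009.02468, 2020.
\bibitem{KAS} P. Kapasouris, M. Athans, and G. Stein, ``Design of feedback control systems for stable plants with saturating actuators,'' \emph{IEEE Conference on Decision and Control}, 1988.
\bibitem{Gao} X. Gao, D. Liberzon, J. Liu, and T. Ba\c{s}ar, ``Unified stability criteria for slowly time-varying and switched linear systems,'' \emph{Automatica}, Vol.~96, 2018.
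\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{PS} N. Pippenger and J. Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' \emph{J. Combinatorial Theory, Series A}, Vol.~51, 1989, pp.~24--42.
\bibitem{BF} A. R. Bergen and R. L. Franks, ``Justification of the describing function method,'' \emph{SIAM J. Control}, Vol.~9, 1971.
\end{thebibliography}

\end{document}
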